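# THE EXACT KANTOROVICH CONDITION FOR HAMMERSTEIN EQUATIONS WITH CONVEX NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for equations $Ax+B\psi(Cx)=g$, where $\psi$ acts pointwise on bounded functions and each of its components is convex or concave. No sign condition is imposed on the linear operators, and the nonlinear term is measured in the supremum norm. We prove that the iterates converge whenever the scalar majorant equation that guarantees a solution has a root, and that this condition cannot be weakened. For a Hölder continuous derivative the condition reads $\beta\gamma\mu^p\le (p/(p+1))^p$; for general equations with $p<1$ this does not suffice. Under strict inequality we obtain error estimates of order $p+1$, and for $p\ge 1/7$ we also admit the nonconvex nonlinearity $|s|^ps$.

**Key words:** Newton method, Kantorovich theorem, Hölder derivative, center-Lipschitz condition, Hammerstein equation, error estimate.

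**1. Introduction.** For an equation $F(x)=0$ in Banach spaces, Newton's method is

$$x^{k+1}=x^k-F'(x^k)^{-1}F(x^k),\quad k=0,1,\dots \tag{1}$$

A semilocal theorem predicts the convergence of (1) from data at $x^0$. Let $0<p\le1$, and suppose that

$$\|F'(x^0)^{-1}F(x^0)\|\le\mu,\quad \|F'(x^0)^{-1}\|\le\beta,\quad \|F'(x)-F'(y)\|\le\gamma\|x-y\|^p \tag{2}$$

on the closed ball $\overline S(x^0,(\beta\gamma)^{-1/p})$. The question of existence was settled by Vertgeim (1956).

**Vertgeim Theorem.** *If (2) holds and*

$$\beta\gamma\mu^p\le\Big(\frac p{p+1}\Big)^p, \tag{3}$$

*then $F$ has a zero in this ball, and the modified method, in which $F'(x^k)$ is replaced by $F'(x^0)$, converges to it.*

The constant in (3) is best possible. For $p=1$, Kantorovich's theorem says that Newton's method converges under the same condition. For $p<1$, Petcu (1993) obtained convergence and error estimates when $\beta\gamma\mu^p\le p/(p+1)$. Other sufficient conditions were given by Appell *et al.* (1997), De Pascale and Zabreiko (1998), Cianciaruso and De Pascale (2003), and Argyros *et al.* (2014). The region that they leave uncovered below (3) has become known as the *terra incognita*. No general theorem can cover all of it.

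**Counter example.** For every $p\in(0,1)$ there is a scalar equation satisfying (2), and (3) with strict inequality, whose Newton iterates enter a cycle of period two.

*Proof.* Let $y_0=0,y_1,\dots$ be the Newton iterates of $f(r)=\mu-r+r^{p+1}/(p+1)$. First take $\mu=p/(p+1)$. Then $f$ has a double zero at $1$, so $y_k\uparrow1$ and $y_{k+1}-y_k\sim(1-y_k)/2$.

Put $a=y_k$, $b=y_{k+1}$ and $\tau(s)=\min(s-a,b-s)_+^p$, where $s_+=\max(s,0)$. Define

$$F(x)=x-\mu-\psi(x),\qquad \psi(0)=0,\qquad \psi'(s)=\min(s_+,1)^p-\varepsilon\tau(s),$$

where $\varepsilon\int\tau=f(b)+(1-b^p)(b-a)$. Starting from $x^0=0$, we get $x^j=y_j$ for $j\le k+1$, and $x^{k+2}=a$.

The right side of the equation for $\varepsilon$ is $O((b-a)^2)$, while $\int\tau=2^{-p}(b-a)^{p+1}/(p+1)$. Hence, for large $k$,

$$\varepsilon+pa^{p-1}(1-a)^{1-p}<1. \tag{4}$$

Let $x<y$. Always $\psi'(y)-\psi'(x)\ge-\varepsilon(y-x)^p$. The upper bound $\psi'(y)-\psi'(x)\le(y-x)^p$ is clear if $\tau(x)=0$, and follows from (4) if $a<x<b$. So (2) holds with $\beta=\gamma=1$. For fixed $k$, inequality (4) persists when $\mu$ is decreased slightly, and the construction can be repeated with this $\mu$. ∎

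**Note.** This example needs a narrow dent in the derivative. The equations that motivate the Hölder theory have no such dent. Petcu's model problem is

$$x_1+x_2^{3/2}=4,\qquad x_1^{3/2}+x_2=8, \tag{5}$$

and the other usual examples are integral equations and boundary value problems with a power nonlinearity. We show that for convex nonlinearities of this kind the terra incognita is empty, for every $p$ and in every dimension.

The closest earlier results use other hypotheses.

- The majorant theorems of Zabrejko and Nguen (1987) and Ferreira and Svaiter (2009) reach the existence threshold of their majorants, but need a locally Lipschitz derivative inside the ball.
- The regular smoothness of Galperin and Waksman (1994) is stronger than the corresponding Hölder condition.
- Convexity is the basis of monotone Newton convergence (Ortega and Rheinboldt, 1970, Section 13.3), but that theory needs nonnegative inverses or subinverses of the derivative.
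- For the piecewise linear systems $z-S|z|=g$, Radons and Rump (2022) extended the range of the generalized Newton method to $\|S\|_\infty<1/2$. This is the closest precedent we know for a gain in the maximum norm without sign conditions.

Our proof does not majorize the individual steps. It estimates the diameter of the whole remaining orbit, using the fact that two tangents of a convex function meet between their points of contact.

**2. Main results.** Let $X,Z$ be real Banach spaces, and let $Y$ be a linear space of bounded real functions on a set $T$, with the supremum norm. Let $A:X\to Z$, $B:Y\to Z$ and $C:X\to Y$ be bounded linear operators with $\|C\|\le1$. Given functions $\psi_t:\mathbb R\to\mathbb R$, $t\in T$, write $\psi(y)(t)=\psi_t(y(t))$, and put

$$F(x)=Ax+B\psi(Cx)-g,\qquad F'(x)h=Ah+B[\psi'(Cx)\,Ch]. \tag{6}$$

We assume that $\psi(y)$ and the product $\psi'(y)z$ belong to $Y$ for all $y,z\in Y$. At a corner of a convex or concave $\psi_t$, the symbol $\psi'_t$ denotes the slope of any fixed supporting line.

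This setting includes Hammerstein integral equations in $C[0,1]$ with kernels of arbitrary sign. It also includes all systems $\sum_jF_{ij}(x_j)=0$, on taking for $T$ the set of pairs $(i,j)$.

From now on we assume that $F'(x^0)$ is invertible and that $\mu,\beta>0$ satisfy

$$\|F'(x^0)^{-1}F(x^0)\|\le\mu,\qquad \|F'(x^0)^{-1}B\|\le\beta. \tag{7}$$

We write $c_t=(Cx^0)(t)$.

**Theorem 1.** *Let $F$ have the form (6), with each $\psi_t$ convex or concave, and let (7) hold. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and suppose that*

$$|\psi_t'(b)-\psi_t'(a)|\le\omega(b-a)\quad\text{whenever } a\le c_t\le b,\ t\in T. \tag{8}$$

*Assume that the equation*

$$r=\mu+\beta\int_0^r\omega(s)\,ds \tag{9}$$

*has a positive root. Let $r^*$ be the least one, and put $d=r^*-\mu$ and $q=\beta\omega(r^*)$. Then $q\le1$, and the iterates (1) are well defined, stay in $\overline S(x^0,r^*)$ and converge to a zero $x^*$ of $F$. Moreover,*

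$$\|x^*-x^k\|\le d\,q^{k-1},\quad k=1,2,\dots \tag{10}$$

*Conversely, if (9) has no positive root, some scalar equation satisfies all the other assumptions, with the same $\mu,\beta,\omega$, and has no solution.*

Condition (8) concerns only intervals that contain the starting value, and the proof uses it only within distance $r^*$ of that value. The case $\omega(0)>0$ is allowed.

In particular, the center-Lipschitz condition $|\psi_t'(s)-\psi_t'(c_t)|\le\gamma_0|s-c_t|$ gives (8) with $\omega(r)=\gamma_0r$. So, for this class, $\beta\gamma_0\mu\le1/2$ suffices, with no Lipschitz condition between other pairs of points. For general operators under a center-Lipschitz condition alone, Dubin (2015) obtains the constant $3-2\sqrt2$.

In the Hölder case we have the following result.

**Theorem 2.** *Let $F$ have the form (6), let (7) and (3) hold, and suppose that*

$$|\psi_t'(a)-\psi_t'(b)|\le\gamma|a-b|^p\quad\text{for all } a,b,t,$$

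*where $0<p\le1$ and $\gamma>0$. Define $r^*,d,q$ as in Theorem 1, with $\omega(r)=\gamma r^p$.*

*(a) If each $\psi_t$ is convex or concave, the iterates (1) are well defined, stay in $\overline S(x^0,r^*)$ and converge to a zero $x^*$ of $F$. The constant in (3) cannot be increased.*

*(b) If (3) is strict and $p\ge1/7$, the same convergence statement holds when some or all of the $\psi_t$ are instead real multiples of $|s|^ps$.*

*(c) Suppose that (3) is strict. Put $\theta=q$ in case (a) and $\theta=\max(q,\kappa_p\beta\gamma d^p)$ in case (b), where*

$$\kappa_p=\frac{2p+1}{2^p(p+1)},\qquad\text{and put}\quad \Lambda=\Big(\frac{\beta\gamma}{(p+1)(1-q)}\Big)^{1/p}.$$

*Then $\theta<1$, and for $k\ge1$, $j\ge0$,*

$$\|x^*-x^{k+j}\|\le\Lambda^{-1}\big(\Lambda d\,\theta^{k-1}\big)^{(p+1)^j},\qquad \|x^*-x^k\|\le\Lambda^p\|x^k-x^{k-1}\|^{p+1}. \tag{11}$$

The product $\beta\gamma$ is a Hölder constant of $F'(x^0)^{-1}F'$. It can be the least such constant. This happens, for instance, when $X=Y=\mathbb R^n$ has the maximum norm, $C=I$, $\psi_t(s)=s_+^{p+1}$, $\gamma=p+1$, and $\beta$ is the norm in (7). For other data it may be larger than the least one.

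**Example.** Extend (5) to the plane by replacing $x_i^{3/2}$ with $(x_i)_+^{3/2}$. An extension is needed because the root $(4,0)$ lies on the boundary of the quadrant. In the maximum norm we have $p=1/2$, $\gamma=3/2$ and $\beta=\|F'(x^0)^{-1}\|$. Theorem 2 gives convergence when

$$\beta^2\mu\le 4/27,$$

whereas the condition $\beta\gamma\mu^p\le p/(p+1)$ requires $\beta^2\mu\le4/81$. In general, the admissible first step grows by the factor $((p+1)/p)^{(1-p)/p}$, which is $3$ for $p=1/2$ and $125$ for $p=1/4$.

**Note.** Optimality is claimed for conditions (9) and (3), not for the error estimates. When $q=1$, estimate (10) gives no rate, although the iterates converge. We do not know whether part (b) holds for $p<1/7$ or with equality in (3).

**3. Proofs.** We first normalize the equation. Put

$$u=x-x^0,\qquad v=-F'(x^0)^{-1}F(x^0),\qquad K=-\beta^{-1}F'(x^0)^{-1}B,$$

$$\varphi_t(s)=\beta\big[\psi_t(c_t+s)-\psi_t(c_t)-\psi_t'(c_t)s\big].$$

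In this section we write $\omega$ for $\beta\omega$, and $\Omega(r)=\int_0^r\omega$. Then

$$\|v\|\le\mu,\quad\|K\|\le1,\quad\varphi_t(0)=\varphi_t'(0)=0,\quad|\varphi_t'(s)|\le\omega(|s|),\quad d=\Omega(r^*).$$

The equation becomes $u=v+K\varphi(Cu)$. Let

$$L_t(a,b)=\varphi_t(a)+\varphi_t'(a)(b-a)$$

be the value at $b$ of the tangent at $a$. With $L$ acting pointwise, Newton's method reads

$$u^0=0,\qquad u^{k+1}=v+KL(Cu^k,Cu^{k+1}). \tag{12}$$

In particular $u^1=v$.

The function $f(r)=\mu-r+\Omega(r)$ is positive on $[0,r^*)$. If $\omega(r)\ge1$ at some $r<r^*$, then $f$ would be nondecreasing from $r$ on and could not vanish at $r^*$. Therefore

$$\omega(r)<1\quad(0\le r<r^*),\qquad q=\omega(r^*)\le1.$$

We omit the index $t$ in pointwise estimates. These concern absolute values, so we may change the sign of $\varphi$ and may reflect its argument. Thus a convex or concave $\varphi$ can be taken convex. It is then nonnegative, and nondecreasing on $[0,\infty)$.

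**Lemma 1.** *Let $a,b,a',b'$ lie in an interval of length $E$, and let $\tau$ lie between the real numbers $\sigma$ and $\sigma'$. Then*

$$|\sigma(b-a)+\tau(a-a')+\sigma'(a'-b')|\le E\max(|\sigma|,|\sigma'|,|\sigma-\sigma'|).$$

*Proof.* There is a point $z$ between $a'$ and $a$ with $\tau(a-a')=\sigma(a-z)+\sigma'(z-a')$. The expression therefore equals $\sigma b-\sigma'b'+(\sigma'-\sigma)z$. Its three coefficients have sum zero, so we may measure $b,b',z$ from the midpoint of the interval. This gives the bound $\frac E2(|\sigma|+|\sigma'|+|\sigma-\sigma'|)$, which equals the stated one. ∎

Take $\sigma=\varphi'(a)$, $\sigma'=\varphi'(a')$, and let $\tau$ be the slope of the chord from $a'$ to $a$ (put $\tau=\sigma$ if $a=a'$). Then

$$L(a,b)-L(a',b')=\sigma(b-a)+\tau(a-a')+\sigma'(a'-b'). \tag{13}$$

For convex $\varphi$, the slope $\tau$ lies between $\sigma$ and $\sigma'$. If $a$ and $a'$ are on the same side of $0$, then $|\sigma-\sigma'|\le\max(|\sigma|,|\sigma'|)$. Otherwise $|\sigma-\sigma'|\le\omega(|a-a'|)$ by (8). Hence, for convex $\varphi$ and four points in an interval of length $E$,

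$$|L(a,b)-L(a',b')|\le\omega(r)E\quad\text{if } |a|,\ |a'|,\ |a-a'|\le r. \tag{14}$$

The next lemma takes the place of a majorizing sequence for the steps. It does not assume convexity.

**Lemma 2.** *Let $\mu=r_1\le r_2\le\dots\le r^*$ satisfy $\omega(r_k)<1$, put $d_k=r_k-\mu$, and let $0\le\theta\le1$. Suppose that, for all $t$ and $k\ge1$:*

*(A) $|L(a,b)|\le d_{k+1}$ if $|a|\le r_k$, $|b|\le r_{k+1}$ and $|a-b|\le d_{k+1}$;*

*(B) $|L(a,b)-L(a',b')|\le\theta E$ if $a,b,a',b'\in[-r^*,r^*]$ lie in an interval of length $E\le d$.*

*Then the iterates (12) are well defined, and*

$$\|u^k\|\le r_k,\qquad\|u^i-u^j\|\le d_k\quad(1\le i,j\le k). \tag{15}$$

*The numbers $D_k=\operatorname{diam}\{u^j:j\ge k\}$ satisfy $D_k\le d\,\theta^{k-1}$. If $D_k\to0$, the iterates converge to a solution $u^*$, and $\|u^*-u^k\|\le D_k$.*

*Proof.* Statement (15) holds for $k=1$. Assume it for some $k$. The affine map

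$$N(z)=v+KL(Cu^k,Cz)$$

has a linear part of norm at most $\omega(r_k)<1$. Thus $F'(x^k)$ is invertible and $u^{k+1}$ is the unique fixed point of $N$. The closed set

$$W=\{z:\ \|z\|\le r_{k+1},\ \ \|z-u^j\|\le d_{k+1}\text{ for }1\le j\le k\}$$

contains $u^k$. We show that $N(W)\subset W$.

Let $z\in W$. By (A), $\|N(z)-u^1\|\le d_{k+1}$, and consequently $\|N(z)\|\le r_{k+1}$. For $2\le j\le k$,

$$N(z)-u^j=K\big[L(Cu^k,Cz)-L(Cu^{j-1},Cu^j)\big].$$

The vectors $u^k,z,u^{j-1},u^j$ have mutual distances at most $d_{k+1}$. At each $t$, their images under $C$ therefore lie in an interval of that length. By (B), $\|N(z)-u^j\|\le d_{k+1}$. So $N(W)\subset W$, whence $u^{k+1}\in W$, and (15) holds for $k+1$.

In particular $D_1\le d$. Applying (B) in the same way to $u^{i+1}-u^{j+1}$ with $i,j\ge k$ gives $D_{k+1}\le\theta D_k$.

If $D_k\to0$, the iterates have a limit $u^*$. Since $|\varphi_t'|\le1$ on $[-r^*,r^*]$, we can pass to the limit in (12) and obtain $u^*=v+K\varphi(Cu^*)$. ∎

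**Proof of Theorem 1.** Define $r_1=\mu$ and

$$r_{k+1}=r_k+\frac{f(r_k)}{1-\omega(r_k)}.$$

Since $f(r_k)=\int_{r_k}^{r^*}(1-\omega)$, induction gives $r_k\le r_{k+1}\le r^*$. If $q=1$, the continuity of $\omega$ gives $r_k<r^*$ for all $k$. In either case $\omega(r_k)<1$. The recurrence can be written as

$$d_{k+1}=\int_0^{r_{k+1}}\omega(\min(s,r_k))\,ds.$$

To verify (A), take $a\ge0$. If $b\ge a$, then

$$0\le L(a,b)\le\int_0^b\omega(\min(s,a))\,ds\le d_{k+1}.$$

If $b<a$, then $L(a,b)=\varphi(a)-\varphi'(a)(a-b)$ is the difference of two numbers in $[0,d_{k+1}]$. Property (B) holds with $\theta=q$, by (14) with $r=r^*$.

Lemma 2 now proves the direct assertion when $q<1$. Suppose that $q=1$, so that $0<d<r^*$. It remains to prove $D_k\to0$, which we do in three steps.

*Step 1. The steps are uniformly shorter than $d$.* Put $s_k=\|u^{k+1}-u^k\|$ and

$$\bar s=\max\big(d_2,\ \omega(d)d,\ \Omega(r^*)-\Omega(r^*-d)\big)<d.$$

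We claim that $s_k\le\bar s$ for all $k\ge1$. For $k=1$ this follows from (15).

Let $k\ge2$, and let $a',a,b$ be the values of $Cu^{k-1},Cu^k,Cu^{k+1}$ at some $t$. They lie in an interval of length $d$. With $\sigma=\varphi'(a)$ and $\sigma'=\varphi'(a')$, put

$$\rho=\varphi(a)-L(a',a),\qquad \Delta=L(a,b)-L(a',a)=\rho+\sigma(b-a).$$

By convexity, $0\le\rho\le|\sigma-\sigma'|\,|a-a'|$. By (12), $s_k\le\sup_t|\Delta|$.

If the convex hull of $a',a,b$ contains $0$, then $|\Delta|\le\omega(d)d$ by (14). Otherwise we may take all three numbers positive, so that $\sigma,\sigma'\in[0,\omega(r_k)]$. There are three cases.

- If $a'\le a\le b$, then $0\le\Delta\le\varphi(b)-\varphi(a')\le\Omega(r^*)-\Omega(r^*-d)$.
- If $b<a$, the two terms of $\Delta$ have opposite signs, so $|\Delta|\le\omega(r_k)\max(s_{k-1},s_k)$.
- If $a<a'$ and $a\le b$, the hull has length at most $\max(s_{k-1},s_k)$, and (14) gives the same bound.

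Thus $s_k\le\max(\bar s,\ \omega(r_k)s_{k-1},\ \omega(r_k)s_k)$. Since $\omega(r_k)<1$, the claim follows by induction.

*Step 2. Each step can be prolonged backwards inside the ball.* Put $\varepsilon=(d-\bar s)/(d+\bar s)$. For $k\ge2$, let

$$z=u^k-\varepsilon(u^{k+1}-u^k).$$

We claim that $\|z\|\le r^*$. By (12), $z=v+KP$, where, in the notation of Step 1 and with $w=(Cz)(t)$,

$$P(t)=(1+\varepsilon)L(a',a)-\varepsilon L(a,b)=L(a,w)-(1+\varepsilon)\rho .$$

We have $L(a',a)\ge-|a-a'|\ge-\bar s$ and $|L(a,b)|\le d$. The first expression for $P(t)$ therefore gives

$$P(t)\ge-(1+\varepsilon)\bar s-\varepsilon d=-d.$$

Suppose that $\|z\|>r^*$. Taking $a\ge0$, the second expression gives

$$P(t)\le\Omega(a)+\omega(a)(\|z\|-a)\le d+\omega(r_k)(\|z\|-r^*).$$

The last quantity thus bounds $|P(t)|$ for every $t$. Hence $\|z\|\le r^*+\omega(r_k)(\|z\|-r^*)<\|z\|$, a contradiction.

Put $\lambda=\varepsilon/(1+\varepsilon)$. Since $u^k=(1-\lambda)z+\lambda u^{k+1}$, the consecutive values $a,b$ satisfy

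$$a\le r^*-\lambda(r^*-b). \tag{16}$$

*Step 3. The diameters tend to zero.* Fix $k\ge2$ and $t$, and let $[m,M]$ be the closed convex hull of the values $(Cu^j)(t)$, $j\ge k$. Then $M-m\le D_k\le d$. We bound the spread of the numbers $L(a,b)$, where $(a,b)$ runs through the consecutive pairs of these values.

If $0\in[m,M]$, the spread is at most $\omega(d)D_k$, by (14).

Otherwise we may take $m>0$. Then $L(a,b)\le\varphi(b)\le\varphi(M)$. In the other direction,

$$\varphi(M)-L(a,b)\le
\begin{cases}
\int_a^M\omega(s)\,ds, & b\ge a,\\[2pt]
\int_b^M\omega(\max(s,a))\,ds, & b<a.
\end{cases}$$

By (16), both integrands are at most $\omega(r^*-\lambda(r^*-s))$. This function of $s$ is nondecreasing, and $M\le r^*$. So the spread is at most $\int_0^{D_k}\omega(r^*-\lambda s)\,ds$.

It follows from (12) that

$$D_{k+1}\le\max\Big(\omega(d)D_k,\ \int_0^{D_k}\omega(r^*-\lambda s)\,ds\Big).$$

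The right side is continuous in $D_k$, and is strictly less than $D_k$ when $D_k>0$. Hence the nonincreasing sequence $D_k$ tends to zero. This proves the direct assertion.

For the converse, take $x^0=0$ and $F(x)=x-\mu-\Omega(x_+)$, with $F'(0)=1$. This equation satisfies the remaining assumptions. It has no solution $x\le0$, and $F=-f$ on $(0,\infty)$. ∎

For the odd power we need a substitute for convexity.

**Lemma 3.** *Let $\omega(r)=r^p$, $r^*<1$ and $\varphi'(s)=|s-z|^p-|z|^p$, where $z\in\mathbb R$. Put $r_1=\mu$ and $r_k=r^*$ for $k\ge2$. Then (A) holds, and the inequality in (B) holds with $\theta=\max(q,\kappa_pd^p)$.*

*Proof.* Here $q=(r^*)^p$ and $d=r^*q/(p+1)$.

For (A), reflection allows us to take $a\ge0$. If $b\ge a$, then $|L(a,b)|\le\Omega(b)\le d$. If $b<a$ and $\varphi(a)\varphi'(a)\ge0$, then $|L(a,b)|\le\max(|\varphi(a)|,qd)\le d$.

In the remaining case $\varphi'$ changes sign on $[0,a]$. So $0<2z<a$ and $\varphi(a)<0<\varphi'(a)$. Put $\zeta=z^p\in[0,q]$. Then

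$$|\varphi(a)|\le|\varphi(2z)|=\frac{2zp\,\zeta}{p+1}\le\frac{p\,\zeta}{q}\,d,\qquad \varphi'(a)\le q-\zeta.$$

Hence $|L(a,b)|\le(p\zeta/q+q-\zeta)d\le\max(p,q)\,d\le d$.

For (B), let $[m,M]$ be the convex hull of the four points. We may take $E=M-m$ and, the case $a=a'$ being trivial, $a'<a$. Let $\Delta$ be the difference (13). The slopes $\sigma,\sigma',\tau$ and their mutual differences are at most $q$ in absolute value.

If $\tau$ lies between $\sigma$ and $\sigma'$, Lemma 1 gives $|\Delta|\le qE$. Otherwise the shape of $\varphi'$ forces $a'<z<a$ and $\tau<\min(\sigma,\sigma')$. Raising $\tau$ to $\min(\sigma,\sigma')$ increases the right side of (13), so Lemma 1 still gives $\Delta\le qE$. It remains to bound

$$-\Delta=\sigma(a-b)-\tau(a-a')+\sigma'(b'-a').$$

- If $\sigma,\sigma'\le0$, then $-\Delta\le q(M-a)+q(a-a')+q(a'-m)=qE$.
- If $\sigma\le0\le\sigma'$, then $-\Delta\le(\sigma'-\sigma)(M-a)+(\sigma'-\tau)(a-a')\le qE$.
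- If $\sigma'\le0\le\sigma$, then $-\Delta\le(\sigma-\tau)(a-a')+(\sigma-\sigma')(a'-m)\le qE$.

Finally, let $\sigma,\sigma'\ge0$. Then

$$-\Delta\le\sigma(a-m)-\tau(a-a')+\sigma'(M-a').$$

Adding $|z|^p$ to all three slopes increases this bound by $|z|^pE$. With $\xi=a-z$, $\xi'=z-a'$, $\eta=M-z$ and $\eta'=z-m$, we obtain

$$-\Delta\le\xi^p\eta'+(\xi')^p\eta+\frac p{p+1}\big(\xi^{p+1}+(\xi')^{p+1}\big).$$

The right side increases with $\xi\le\eta$ and $\xi'\le\eta'$. It is therefore at most $G(\eta)+G(\eta')$, where $G(s)=Es^p-s^{p+1}/(p+1)$. Since $G$ is concave and $\eta+\eta'=E$,

$$-\Delta\le2G(E/2)=\kappa_pE^{p+1}\le\kappa_pd^pE.\qquad∎$$

**Proof of Theorem 2.** After the substitution $u\mapsto(\beta\gamma)^{1/p}u$, we have $\omega(r)=r^p$. The minimum of $f$ is then $f(1)=\mu-p/(p+1)$. So (9) has a positive root exactly when (3) holds, and $r^*<1$ when (3) is strict.

Part (a) follows from Theorem 1. The equation used there for the converse has a derivative with the required Hölder constant.

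For part (b), each $\varphi_t$ that comes from an odd power is a multiple, by a factor in $[-1,1]$, of a function in Lemma 3. The convex and concave components satisfy (A) and (B) for the same sequence $r_k$, by the argument given for Theorem 1.

Since $d<1/(p+1)$, we have $\kappa_pd^p<e^{-H(p)}$, where

$$H(p)=\log(p+1)+p\log(2p+2)-\log(2p+1).$$

Now $H(0)=0$ and $H''(p)=1/(p+1)+4/(2p+1)^2>0$. Also $H(1/7)>0$, because $(9/8)^7<16/7$. By convexity, $H(p)>0$ for all $p\ge1/7$. Hence $\theta<1$, and Lemma 2 proves (b).

For part (c), return to the original units and put $e_k=\|u^*-u^k\|$. Lemma 2 gives $e_k\le d\,\theta^{k-1}$. The Hölder condition yields

$$|\varphi(b)-L(a,b)|\le\frac{\beta\gamma}{p+1}|b-a|^{p+1}.$$

Apply this, together with $|\varphi'|\le q$ on $[-r^*,r^*]$, to the identities

$$u^*-u^{k+1}=K\big[\varphi(Cu^*)-L(Cu^k,Cu^*)\big]+K\big[\varphi'(Cu^k)\,C(u^*-u^{k+1})\big],$$

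$$u^*-u^k=K\big[\varphi(Cu^*)-\varphi(Cu^k)\big]+K\big[\varphi(Cu^k)-L(Cu^{k-1},Cu^k)\big].$$

The first identity gives $\Lambda e_{k+1}\le(\Lambda e_k)^{p+1}$, and iteration gives the first estimate in (11). The second identity gives the second estimate. ∎
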